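# Skipping Cannot Replace Memory: Lower Bounds for Compressed Federated Learning with Stateless Linear Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

The EFSkip framework handles biased compression and heterogeneous data with two devices. Each client stores a shift throughout training, and it compresses one gradient repeatedly over a block of rounds. We ask whether the second device can replace the first.

We study *stateless linear* methods. Their clients compress linear combinations of a broadcast offset, gradients at a constant number of broadcast points, and their own messages in the current block. They forget everything between blocks. The server may be randomized, sees every message, and has unlimited memory and computation.

Let $n$ be the number of clients, $\delta\le 1/2$ the compression factor, and $J\asymp\log\frac1\epsilon$. With stored shifts, $O(J/\delta)$ rounds solve well-conditioned strongly convex problems. We prove that stateless linear methods need $\Omega(J\log J/\delta)$ rounds if $n\ge J^{a}$ and $\log(n/\delta)\le J^{1-a}$ for a constant $a\in(0,1)$. If blocks have length at most $cJ/\delta$ and $\log(n/\delta)\le cJ$, for a small constant $c$, they need $\Omega(nJ/\delta)$ rounds. Both bounds hold in dimension one with exact gradients, and both are tight for a fixed condition number. The method that attains the first bound also has linear speedup under the Polyak-Łojasiewicz (PL) condition.

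## 1 Introduction

In federated learning, $n$ clients and a server cooperate to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

where only client $i$ can evaluate gradients of $f_i$. Uploads are expensive, so clients compress their messages. In cross-device applications, clients often cannot keep any state between the times they are contacted (Kairouz et al. 2019). This work studies the cost of having both constraints at once.

### 1.1 Error feedback and skipping

Averaging compressed gradients can fail when the compressor is biased (Beznosikov et al. 2020).

**An example.** Let $f_1'(x)=x+1.9$ and $f_2'(x)=x-1.1$, and let the compressor $\mathcal C$ round magnitudes down to a power of two. At $x=0$ the clients send $1$ and $-1$. The server does not move, although the minimizer is $-0.4$.

One remedy is memory, known as error feedback (Seide et al. 2014). In EF21 (Richtárik, Sokolov, and Fatkhullin 2021), client $i$ keeps a shift $g_i$ and updates

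$$g_i\leftarrow g_i+\mathcal C(\nabla f_i(x)-g_i).\tag{2}$$

Another remedy is repetition (Huang et al. 2022). The client fixes a vector $y_i$, starts from $c_i=0$, and performs

$$c_i\leftarrow c_i+\mathcal C(y_i-c_i)\tag{3}$$

for $s$ rounds, during which gradient computations are skipped. EFSkip (Bao et al. 2025) combines the two by taking $y_i$ to be the shifted gradient. It calls $s$ the *skipsize*.

### 1.2 Data heterogeneity and stateless clients

The loop (3) needs no memory beyond its own $s$ rounds, and one such block with $s=O(\frac1\delta\log\frac1\epsilon)$ solves the example. Using a block of that length at every gradient step costs $O(\frac1\delta\log^2\frac1\epsilon)$ rounds on well-conditioned problems. EF21 needs only $O(\frac1\delta\log\frac1\epsilon)$. Could a better server, with a better schedule of skipsizes, close this gap and remove the shifts from EFSkip at no cost?

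Existing methods without shifts do not answer this question. CAFe (Ortega et al. 2024) uses a common offset, but assumes $\frac1n\sum_i\|\nabla f_i\|^2\le B^2\|\nabla f\|^2$ with $(1-\delta)B^2<1$. MARINA (Gorbunov et al. 2021) compresses gradient differences, but sometimes sends uncompressed gradients. Debiasing (Zukerman, Hamoud, and Levy 2025) leaves a compression variance that does not vanish at the optimum.

On the negative side, Philippenko and Dieuleveut (2020) show that one particular memoryless method saturates on heterogeneous data. The lower bounds of Huang et al. (2022) and He et al. (2023) cover all zero-respecting methods. They allow client memory, and give $\Omega(\frac1\delta\log\frac1\epsilon)$ for exact gradients and a fixed condition number. We know of no earlier bound that exceeds this order against an arbitrary server with freely chosen skipsizes.

## 2 Contributions

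We show that the gap can be narrowed but not closed by the stateless linear methods of Definition 2. Table 1 summarizes the results, with $J\asymp\log\frac1\epsilon$.

| Clients | Skipsize | Result | Communication rounds |
|---|---|---|---|
| Stateful | $1$ | EF21 | $O(J/\delta)$ |
| Stateful | $\Theta(\log(2n)/\delta)$ | EFSkip | $O(J\log(2n)/\delta)$ |
| Stateful, zero-respecting | any | He et al. (2023) | $\Omega(J/\delta)$ |
| Stateless linear | any | Theorems 2 and 4 | $\Theta(J\log J/\delta)$ ¹ |
| Stateless linear | $\le J/(600\delta)$ | Theorem 3 | $\Theta(nJ/\delta)$ ² |

Table 1: Worst-case rounds for $\mathbb E[f(\hat x)-f^*]\le\epsilon$ on strongly convex problems with a fixed condition number, exact gradients and $\delta\le1/2$. Stateless clients evaluate a constant number of gradients per block.
¹ For $n\ge J^a$ and $\log(n/\delta)\le J^{1-a}$, with $a\in(0,1)$ fixed.
² For $\log_2(nJ/\delta)\le J/1440$.

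**Free skipsizes.** Forgetting costs a factor of order $\log\log\frac1\epsilon$ in the stated range. Hence no stateless linear method with a constant number of gradients per block converges linearly at a rate independent of $n$. The reason is that an efficient method must use about $J/k$ blocks of length $\Omega(k/\delta)$, for a wide range of $k$ simultaneously (Theorem 1).

**Capped skipsizes.** If the skipsize is a constant, or the value prescribed by EFSkip, forgetting costs a factor of order $n$ at high accuracy. The server can then do no better than serve the clients one at a time.

**A matching method.** DyadicSkip (Algorithm 1) attains the bound for free skipsizes. Its guarantee holds in any dimension, for any contractive compressor, under the PL condition, and with stochastic gradients.

### 2.1 Stateless linear methods vs. the EFSkip framework

In round $r$ of a block, an EFSkip client sends $c_{i,r}=\mathcal C(v_{i,r})$ with

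$$v_{i,r}=-g_i+\nabla f_i(x)-\sum_{j<r}c_{i,j}.$$

We remove the private shift $g_i$ and free all the coefficients:

$$v_{i,r}=a_r+\sum_{q=1}^Q w_{r,q}\nabla f_i(x_q)+\sum_{j<r}\alpha_{r,j}\,c_{i,j}.\tag{4}$$

This covers direct and repeated compression, common offsets, and compressed gradient differences. Clients may also draw their coefficients at random, which covers random signs, client sampling, and random truncation of (3).

Our lower bounds do not cover nonlinear client operations, such as clipping, local steps or digit extraction. They also do not cover server feedback inside a block. Finally, the server may not send a different offset to each client in the same block, since that would just move $g_i$ to the server.

## 3 Preliminaries

We write $f^*=\inf f$ and $\|\cdot\|$ for the Euclidean norm. An *$\epsilon$-solution* is a random point $\hat x$ with $\mathbb E[f(\hat x)-f^*]\le\epsilon$.

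**Definition 1 (Compressor).** *A randomized map $\mathcal C$ is $\delta$-contractive if $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\delta)\|v\|^2$ for all $v$. Each call uses fresh randomness.*

**Definition 2 (Stateless linear method).** *A stateless linear method with $Q$ query points runs in blocks, each with three steps.*

1. *The server announces points $x_1,\dots,x_Q$, a skipsize $s\ge1$, and a probability distribution over arrays $(a_r,w_{r,q},\alpha_{r,j})$. Here $a_r\in\mathbb R^d$ and the other entries are scalars.*
2. *Each client independently draws an array from this distribution.*
3. *In rounds $r=1,\dots,s$, client $i$ sends $c_{i,r}=\mathcal C(v_{i,r})$, where $v_{i,r}$ is given by (4) with its own array.*

*The server sees all arrays and all individual messages. Its announcements and its output $\hat x$ are arbitrary randomized functions of what it has seen.*

Communication complexity is the total number of rounds. Computation complexity is the number of stochastic gradients per client.

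## 4 Lower Bounds for Stateless Clients

In this section $d=1$, gradients are exact, $\delta\le1/2$, $\epsilon\le1/64$, and

$$J:=\Big\lfloor\log_4\frac1{4\epsilon}\Big\rfloor .$$

Let $\mathcal F$ be the class of problems (1) in which every $f_i$ is $\frac12$-strongly convex and $\frac32$-smooth, with $|f_i'(x)-x|\le\frac14$ for all $x$. On $\mathcal F$, EF21 started at $0$ finds an $\epsilon$-solution in $O(J/\delta)$ rounds, for every $n$ and every $\delta$-contractive compressor (Richtárik, Sokolov, and Fatkhullin 2021, Theorem 2).

### 4.1 The hard instance

**Functions.** For $1\le u\le J$ and integers $|p|\le2^u$, define the hat function

$$\phi_{u,p}(x)=\frac{2^{-u}}{4J}\max\{0,\,1-|2^ux-p|\}.$$

Draw the coefficients $\beta_{i,u,p}$ independently and uniformly from $[-1,1]$, and set

$$f_i'(x)=x-\sum_{u,p}\beta_{i,u,p}\,\phi_{u,p}(x)=:x-\langle\beta_i,\phi(x)\rangle.\tag{5}$$

At most two hats of level $u$ are nonzero at any point. Together they contribute at most $2^{-u}/(4J)$ to the value and at most $1/(2J)$ to the slope, in absolute value. So the instance lies in $\mathcal F$, and its minimizer satisfies $|x^*|\le\frac14$.

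**Compressor.** Each call independently draws $\chi\sim\mathrm{Bernoulli}(2\delta)$ and $\theta\sim\mathrm{Unif}[0,1)$, and returns

$$\mathcal C(v)=\chi\,\mathrm{sign}(v)\,2^{\theta+\lfloor\log_2|v|-\theta\rfloor},\qquad \mathcal C(0)=0.\tag{6}$$

It rounds the magnitude down to a randomly shifted geometric grid, and drops the message with probability $1-2\delta$. The use of random dropping to obtain the factor $1/\delta$ follows Huang et al. (2022).

We can write $\mathcal C(v)=Mv$, where $M=\chi2^{-W}$ and $W\sim\mathrm{Unif}[0,1)$ for every $v$. Since $\mathbb E(1-M)^2\le1-2\delta+\delta/2$, the compressor is $\delta$-contractive. It is also unbiased after rescaling. A call whose output is not transmitted only produces a private random coefficient, so our bounds hold even if such calls are free.

### 4.2 Theoretical results

Theorems 1–3 concern any stateless linear method with $Q$ query points that uses the compressor (6), runs for at most $R\ge1$ rounds, and finds an $\epsilon$-solution of every problem in $\mathcal F$. Let $N(H)$ be the number of its blocks with skipsize greater than $H$. We have not optimized constants.

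**Theorem 1 (Long blocks at every scale).** *On the random instance (5), every integer $k$ with $240\log_2(nJQR)\le k\le J/2$ satisfies*

$$\mathbb E\,N\Big(\frac{k}{200\,\delta}\Big)\ \ge\ \frac{J}{4k}\Big(1-\frac{10^5\,Q\,\delta R}{nk}\Big).$$

The idea is as follows. The server cannot measure the level-$u$ hat above $x^*$ until it queries within about $2^{-u}$ of $x^*$. To gain $k$ more digits of $x^*$, it then needs about $k$ digits of each client's coefficient on that hat. A short block reveals only leading digits, unless the client's coefficients cancel them, and one choice of coefficients can do this for only a few clients. So each gain of $k$ digits requires its own long block, or very many short ones.

Adding such costs over all scales is in the spirit of the information-transfer method of Pătraşcu and Demaine (2006). It gives our main result.

**Theorem 2 (Free skipsizes).** *There are absolute constants $c,\Gamma_0>0$ such that, if*

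$$\Gamma:=\min\Big\{\frac nQ,\ \frac{J}{\log_2(nJ/\delta)}\Big\}\ge\Gamma_0,$$

*then $R\ge c\,J\ln\Gamma/\delta$.*

When $Q$ is constant and $\Gamma=n/Q$, the bound is $\Omega(J\log n/\delta)$. This is the order of the round bound that EFSkip achieves with gradient noise. For stateless linear clients it is necessary even without noise.

**Theorem 3 (Capped skipsizes).** *Suppose that every skipsize is at most $J/(600\delta)$ and that $\log_2(nJ/\delta)\le J/1440$. Then*

$$R\ \ge\ \frac{nJ}{3\cdot10^5\,Q\,\delta}.$$

*Conversely, for every $\delta$-contractive compressor, a stateless linear method with $Q=1$ and skipsize $1$ finds an $\epsilon$-solution on $\mathcal F$ in $O(nJ/\delta)$ rounds.*

The converse shows that Theorem 2 needs $n$ to grow. Theorem 1 is proved in Appendix A, and Theorems 2–3 in Appendix B.

## 5 A Matching Method Under PL Condition

### 5.1 DyadicSkip algorithm

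A call $\mathrm{Block}(x,y,s,b)$ works as follows. Client $i$ computes $y_i=\tilde\nabla_bf_i(x)-\tilde\nabla_bf_i(y)$ from two fresh minibatches of size $b$, omitting the second term if $y=\varnothing$. It runs (3) for $s$ rounds, and the server obtains $\frac1n\sum_ic_i$. With exact gradients this is a block of Definition 2 with $Q=2$.

For $t\ge1$, let $h(t)$ be the largest power of two dividing $t$.

**Algorithm 1: DyadicSkip**

**Input:** initial point $x^0$, stepsize $\eta$, skipsizes $s_t$, minibatch sizes $b_t$

1. $g^0=\mathrm{Block}(x^0,\varnothing,s_0,b_0)$
2. **for** $t=1,\dots,T-1$ **do**
3. $\qquad x^t=x^{t-1}-\eta g^{t-1}$
4. $\qquad g^t=g^{t-h(t)}+\mathrm{Block}(x^t,x^{t-h(t)},s_t,b_t)$
5. **return** $x^T=x^{T-1}-\eta g^{T-1}$

The server uses only sums of messages and keeps $O(\log T)$ vectors.

The ingredients are known. The indexing is that of Fenwick (1994), and nested reference points appear in variance reduction (Zhou, Xu, and Gu 2018). Variable precision is classical in root finding (Brent 1976), as are dyadic schedules in online multiplication (Fischer and Stockmeyer 1974). We choose the skipsizes to follow the profile that Theorem 1 requires.

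### 5.2 Theoretical results of DyadicSkip

**Assumption 1 (Smoothness).** *Each $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2 (Stochastic gradient).** *Stochastic gradients are unbiased, have variance at most $\sigma^2$, and use samples that are independent across clients and calls.*

**Assumption 3 (PL condition).** *For some $0<\mu\le L$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.*

Let $\kappa=L/\mu$. Let $\Delta\ge f(x^0)-f^*$ and $\zeta^2\ge\frac1n\sum_i\|\nabla f_i(x^0)\|^2$ be known bounds. Put $\nu=n$ if $\sigma>0$, and $\nu=1$ if $\sigma=0$.

**Theorem 4.** *Suppose that Assumptions 1–3 hold, $\mathcal C$ is $\delta$-contractive, and $\epsilon\le\Delta$. Let $\Lambda=\ln(4\Delta/\epsilon)$, $\eta=1/(2L)$, $T=\lceil3\kappa\Lambda\rceil$, and*

$$s_0=\Big\lceil\frac1\delta\ln\Big(2\nu+\frac{8\nu\zeta^2}{\mu\epsilon}\Big)\Big\rceil,\qquad s_t=\Big\lceil\frac1\delta\Big(\ln\big(64\nu\,h(t)^4\big)+\frac{h(t)}\kappa\Big)\Big\rceil .$$

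*With the minibatch sizes (13), DyadicSkip finds an $\epsilon$-solution at the following costs.*

*i) Communication complexity:*

$$\#\mathrm{rounds}=O\Big(\frac{\Lambda}{\delta}\big(\kappa\log(2\nu)+\log\Lambda\big)+\frac1\delta\log\Big(2+\frac{\zeta^2}{\mu\epsilon}\Big)\Big).$$

*ii) Computation complexity:*

$$\#\mathrm{gradients}=O\Big(\frac{(\kappa+\log^3\Lambda)\,\sigma^2}{n\mu\epsilon}+\kappa\Lambda\Big).$$

The proof is in Appendix C. On $\mathcal F$ we may take $x^0=0$, $\kappa=3$, $\sigma=0$ and $\Delta=\zeta=1$, which gives $O(J\log J/\delta)$ rounds. In the range below, $\Gamma=\Omega(J^a)$, so Theorem 2 matches this bound.

**Corollary 1.** *Fix $a\in(0,1)$ and $Q\ge2$. Let $\delta\le1/2$, $n\ge J^a$ and $\log(n/\delta)\le J^{1-a}$. As $\epsilon\to0$, the round complexity of stateless linear methods on $\mathcal F$, in the worst case over $\delta$-contractive compressors, is*

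$$\Theta\Big(\frac1\delta\log\frac1\epsilon\,\log\log\frac1\epsilon\Big).$$

We do not determine the exact complexity when $n=J^{o(1)}$, and we do not claim that the dependence on $\kappa$ is optimal.

## A Proof of Theorem 1

Fix $k$ as in the theorem and set

$$\tau=2^{-k/3},\qquad \omega=2^{-\lceil2k/3\rceil},\qquad H=\frac k{200\delta},\qquad m=\Big\lceil\frac{120\,QJ}k\Big\rceil .$$

Since $J\ge2$, the condition on $k$ and the choice of $H$ give

$$2^{k/24}\ge512\,nJQR,\qquad (1+16\delta)^H\le e^{0.08k}\le2^{k/8}.\tag{7}$$

### A.1 Few clients can be cancelled at once

By (5), the first two terms of (4) equal $\ell(\beta_i)$ for an affine function

$$\ell(\cdot)=a+\langle\gamma,\cdot\rangle,\qquad a\in\mathbb R,\quad \gamma=-\sum_{q=1}^Qw_{r,q}\,\phi(x_q).$$

We call any function of this form a *base*. It *cancels* client $i$ if $|\ell(\beta_i)|<2\tau\|\gamma\|_1$. Let $\mathcal G$ be the event that every base cancels at most $m$ clients. This event depends only on $\beta$.

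**Lemma 1.** $\mathbb P(\mathcal G)\ge7/8$.

*Proof.* The map $\phi$ vanishes outside $[-2,2]$ and is affine between consecutive points of $2^{-J}\mathbb Z$. Hence $\gamma$ lies in the span of the values of $\phi$ at $2Q$ grid points in $[-2,2]$. There are at most $2^{2Q(J+3)}$ such subspaces. Each has dimension at most $2Q$, and its vectors have at most $4QJ$ nonzero entries.

A base that cancels some client has $\gamma\ne0$. Rescale it so that $\|\gamma\|_1=1$. Then $|a|\le2$.

In each subspace, take a $\tau$-net of the $\ell_1$ unit sphere with at most $(3/\tau)^{2Q}$ points. Also take a $\tau$-net of $[-2,2]$ with at most $3/\tau$ points. The number of resulting affine functions is at most

$$2^{2Q(J+3)}(3/\tau)^{2Q+1}\le2^{15QJ}.$$

For each rescaled base $\ell$, one of these functions $\ell^\circ$ satisfies $|\ell^\circ(\beta_i)|\le4\tau$ for all clients $i$ that $\ell$ cancels.

A fixed $\ell^\circ$ has a coefficient of size at least $1/(4QJ)$. So the events $|\ell^\circ(\beta_i)|\le4\tau$ have probability at most $16QJ\tau$ each, and they are independent over $i$. By (7), the probability that at least $m$ of them occur is at most

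$$(16nQJ\tau)^m\le2^{-km/6}\le2^{-20QJ}.$$

A union bound over $\ell^\circ$ finishes the proof. ∎

### A.2 Properties of the compressor

**Lemma 2.** *The compressor (6) has the following properties.*

*(a) For reals $A\ne0$ and $B$, $\ \mathbb E|A+BM|^{-1/2}\le(1+16\delta)|A|^{-1/2}$.*

*(b) Let $z$ be uniform on an interval $I$, and let $v$ be an affine function. Given $(\chi,\theta)$ and $\mathcal C(v(z))$, the variable $z$ is uniform on a subinterval $I'$, and $\mathbb E|I'|^{-1/2}\le(1+16\delta)|I|^{-1/2}$.*

*(c) For $v\ne0$ and $\rho\ge0$, the probability over $(\chi,\theta)$ that $\mathcal C$ is not constant on $[v-\rho,v+\rho]$ is at most $3\sqrt{\rho/|v|}$.*

*Proof.* (a) By scaling, take $A=1$. Given $\chi=1$, the variable $M$ has density at most $3$ on $[\frac12,1]$. If $|B|\le\frac12$, the conditional expectation is at most $\sqrt2$. Otherwise it is at most

$$3\sqrt2\,\sup_y\int_{1/2}^1|x-y|^{-1/2}dx=6\sqrt2<9.$$

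So the expectation is at most $1-2\delta+18\delta$.

(b) The level sets of $\mathcal C$ are intervals, which gives uniformity. If $\chi=0$ or $v$ is constant, then $I'=I$. Otherwise we may change variables so that $v(z)=z$.

Split $I$ at $0$. A part of length $l$ consists of at most two partial grid cells and of full cells whose lengths form a geometric sequence with ratio $2$. The square roots of these lengths sum to at most $\big(2+\frac1{1-2^{-1/2}}\big)\sqrt l\le5.5\sqrt l$. Over both parts the sum is at most $8\sqrt{|I|}$. Thus

$$\mathbb E\big[|I'|^{-1/2}\mid\chi=1,\theta\big]=\sum_{\text{pieces }P}\frac{|P|}{|I|}|P|^{-1/2}\le8|I|^{-1/2}.$$

Averaging over $\chi$ gives the claim.

(c) If $\rho\le|v|/2$, a grid point falls in the interval with probability at most $\log_2\frac{|v|+\rho}{|v|-\rho}\le6\rho/|v|$. So in all cases the probability is at most $\min\{1,6\rho/|v|\}\le3\sqrt{\rho/|v|}$. ∎

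### A.3 The cost of gaining $k$ digits

Treat the output $\hat x$ as the query point of a final block with no rounds. Let $t_u$ be the first block with a query point within $2^{1-u}$ of $x^*$, and let $t_u=\infty$ if there is none. Then $t_1\le\dots\le t_J$. Strong convexity gives $\mathbb E|\hat x-x^*|^2\le4\epsilon$, so by Markov's inequality

$$\mathbb P(t_J<\infty)\ge1-\epsilon4^J\ge\tfrac34.\tag{8}$$

For $1\le u\le J-k$, *period $u$* consists of the blocks $t$ with $t_u\le t<t_{u+k}$. Let $X_u$ be its number of rounds. Let $\mathcal L_u$ be the event that it contains a block with skipsize greater than $H$.

**Lemma 3.** $\displaystyle\ \mathbb P(t_{u+k}<\infty)\le\mathbb P(\mathcal L_u)+\frac{m\,\mathbb EX_u}{nH}+\frac14 .$

*Proof.* **Step 1: choose a client.** Let $Y_i$ be the number of rounds of period $u$ in which client $i$ is cancelled by its own base.

Condition on $\beta$ and on the history up to and including the announcement of a block. This determines whether the block belongs to period $u$. The clients then draw their arrays from a common distribution. So in any round of the block, the expected number of clients cancelled by their own bases equals the expected number cancelled by one random base. On $\mathcal G$ this is at most $m$.

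Therefore $\sum_i\mathbb E[Y_i\mathbf 1_{\mathcal G}]\le m\,\mathbb EX_u$, and some fixed client $i$ satisfies

$$\mathbb P(\mathcal G,\ Y_i>H)\le\frac{m\,\mathbb EX_u}{nH}.$$

By Lemma 1, it remains to show that $\mathbb P(\mathcal A)\le1/8$, where

$$\mathcal A=\{t_{u+k}<\infty\}\cap\mathcal L_u^c\cap\{Y_i\le H\}.$$

**Step 2: hide one coefficient.** Fix $p$ and put $z=\beta_{i,u,p}$. Partition $[-1,1]$ into intervals of length $\omega$, and let $I_0$ be the one containing $z$. Let $\mathcal H_p$ be the information consisting of $I_0$ and all other coefficients. Given $\mathcal H_p$, the variable $z$ is uniform on $I_0$, and the minimizer is a function $x^*(z)$.

Replacing $z$ by $z'$ changes $f'(x)$ by $(z-z')\phi_{u,p}(x)/n$. The slopes of $f'$ lie in $[\frac12,\frac32]$. Hence, for $z,z'\in I_0$,

$$\frac{2}{3n}|z-z'|\,\phi_{u,p}(x^*(z))\le|x^*(z)-x^*(z')|\le\frac2n|z-z'|\,\phi_{u,p}(x^*(z))\le\frac{2^{-u}}4.\tag{9}$$

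Let $\mathcal D_p$ be the event that $|2^ux^*(z')-p|\le\frac34$ for all $z'\in I_0$. It is determined by $\mathcal H_p$. By (9), it holds when $p$ is an integer nearest to $2^ux^*$. At most two of the events $\mathcal D_p$ hold at once. So it suffices to prove

$$\mathbb P(\mathcal A\mid\mathcal H_p)\le\tfrac1{16}\quad\text{on }\mathcal D_p.$$

From now on we condition on $\mathcal H_p$ and assume $\mathcal D_p$. Then $\phi_{u,p}(x^*(z))\ge2^{-u}/(16J)$ throughout $I_0$. By (9), for every point $x$,

$$\big|\{z\in I_0:\ |x^*(z)-x|\le2^{1-u-k}\}\big|\le96\,nJ\,2^{-k}.\tag{10}$$

**Step 3: truncate the run.** A block *touches* the hat if $\phi_{u,p}$ is nonzero at one of its query points. Let $\beta_i^\circ$ be $\beta_i$ with $z$ replaced by the midpoint of $I_0$. Call a round *critical* if the base of client $i$ satisfies

$$|\ell(\beta_i^\circ)|<\tfrac32\tau|\gamma_{u,p}|.$$

This condition does not involve $z$. Critical rounds occur only in touching blocks, because $\gamma_{u,p}=0$ in all others. Since $\omega\le\tau$, client $i$ is cancelled in every critical round, and $|\ell(\beta_i)|\ge\tau|\gamma_{u,p}|$ in every noncritical round.

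Halt the run early in either of two cases:

- just after the announcement of a touching block with skipsize greater than $H$;
- just before a critical round that would make the number of critical rounds exceed $H$.

Let $\mathcal X$ be the set of query points announced in this truncated run. Then $|\mathcal X|\le QR+1\le2QR$.

Every point where $\phi_{u,p}\ne0$ is within $\frac74 2^{-u}$ of $x^*$. So all touching blocks before $t_{u+k}$ belong to period $u$. On $\mathcal A$, the run is therefore not halted before block $t_{u+k}$ is announced. Hence

$$\mathcal A\subseteq\{\mathrm{dist}(x^*,\mathcal X)\le2^{1-u-k}\}.\tag{11}$$

Let the *view* consist of all announcements, arrays, compressor variables $(\chi,\theta)$ and messages so far. The halting rule is a function of the view.

Given the view, $z$ is always uniform on an interval $I\subseteq I_0$. Indeed, before each round the input of client $i$ is a known affine function of $z$ with slope $\gamma_{u,p}$, so Lemma 2(b) applies. Everything else that enters the view is conditionally independent of $z$.

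**Step 4: noncritical rounds rarely reveal anything.** Let $\mathcal S$ be the event that some noncritical round of the truncated run shrinks $I$. Such a round has $\gamma_{u,p}\ne0$, so it is round $r\le H$ of a touching block.

Condition also on $z$, on the history before this block, and on its announcement and arrays. For this estimate, let the block run to its end. We can write $c_{i,j}=M_jv_{i,j}$ with independent copies $M_j$ of $M$.

By (4) and induction, $v_{i,r}$ is affine in each of $M_1,\dots,M_{r-1}$ separately, and it equals $\ell(\beta_i)$ when they all vanish. Applying Lemma 2(a) to one variable at a time, and then (7), gives

$$\mathbb E|v_{i,r}|^{-1/2}\le(1+16\delta)^{r-1}|\ell(\beta_i)|^{-1/2}\le2^{k/8}\big(\tau|\gamma_{u,p}|\big)^{-1/2}.$$

With earlier messages held fixed, the other values of $z$ in $I$ give inputs within $\omega|\gamma_{u,p}|$ of $v_{i,r}$. By Lemma 2(c), the round shrinks $I$ with probability at most

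$$3\cdot2^{k/8}\sqrt{\omega/\tau}\le3\cdot2^{-k/24}.$$

Summing over the rounds gives $\mathbb P(\mathcal S)\le3R\,2^{-k/24}$.

**Step 5: critical rounds reveal too little.** Let $K$ be the number of critical rounds so far. By Lemma 2(b),

$$\mathbf 1\{\text{no noncritical round has shrunk }I\}\cdot|I|^{-1/2}(1+16\delta)^{-K}$$

is a supermartingale with respect to the view. At the end of the truncated run $K\le H$, so

$$\mathbb E\big[\mathbf 1_{\mathcal S^c}|I|^{-1/2}\big]\le2^{k/8}\omega^{-1/2}.$$

The final view determines $\mathcal X$, $I$ and $\mathcal S$. Given this view, (10) shows that the event on the right of (11) has probability at most

$$\min\Big\{1,\frac{192\,nJQR\,2^{-k}}{|I|}\Big\}\le\Big(\frac{192\,nJQR\,2^{-k}}{|I|}\Big)^{1/2}.$$

Since $\omega\ge\frac12 2^{-2k/3}$, we obtain $\mathbb P(\mathcal A\cap\mathcal S^c)\le20\sqrt{nJQR}\,2^{-k/24}$. Together with Step 4 and (7), this gives

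$$\mathbb P(\mathcal A\mid\mathcal H_p)\le23\,nJQR\,2^{-k/24}<\tfrac1{16}.\qquad∎$$

### A.4 Summing over periods

Take $u=1,\,1+k,\,1+2k,\dots$ with $u+k\le J$. These periods are disjoint, and there are $\lfloor(J-1)/k\rfloor\ge J/(2k)$ of them. By (8) and Lemma 3, each satisfies

$$\frac12\le\mathbb P(\mathcal L_u)+\frac{m\,\mathbb EX_u}{nH}.$$

Disjointness gives $\sum_u\mathbf 1_{\mathcal L_u}\le N(H)$ and $\sum_uX_u\le R$. Using $m\le121QJ/k$, we conclude that

$$\frac J{4k}\le\mathbb EN(H)+\frac{mR}{nH}\le\mathbb EN(H)+\frac{24200\,QJ\delta R}{nk^2}.$$

This proves Theorem 1. ∎

## B Proofs of Theorems 2 and 3

**Proof of Theorem 2.** We may assume $\delta R\le J\ln\Gamma$. Since $\Gamma_0\le\Gamma\le J$, we have $Q\le n$ and $R\le J^2/\delta$. Hence

$$\log_2(nJQR)\le3\log_2\frac{nJ}\delta\le\frac{3J}\Gamma,\qquad \frac{Q\delta R}n\le\frac{J\ln\Gamma}\Gamma .$$

If $\Gamma_0$ is large enough, Theorem 1 therefore gives $\mathbb EN(k/(200\delta))\ge J/(8k)$ for every integer $k\in[J/\sqrt\Gamma,\,J/2]$.

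A block with skipsize $s$ is counted by $N(k/(200\delta))$ for at most $200\delta s$ positive integers $k$. The skipsizes sum to at most $R$, so

$$200\,\delta R\ \ge\sum_{J/\sqrt\Gamma\le k\le J/2}\frac J{8k}\ \ge\ \frac J8\ln\frac{\sqrt\Gamma}4 .$$

For $\Gamma\ge256$, the right side is at least $\frac J{32}\ln\Gamma$. ∎

**Proof of Theorem 3.** We may assume $R\le nJ/(Q\delta)$. Take $k=\lfloor J/2\rfloor\ge J/3$. Then

$$240\log_2(nJQR)\le480\log_2(nJ/\delta)\le k,$$

so Theorem 1 applies. The cap on skipsizes gives $N(k/(200\delta))=0$. Hence $10^5Q\delta R\ge nk\ge nJ/3$.

For the converse, the server stores the EF21 shifts $g_1,\dots,g_n$. It simulates one round of (2) by $n$ blocks of skipsize $1$. In block $i$ it announces the offset $-g_i$ and reads only the message of client $i$. This multiplies the $O(J/\delta)$ rounds of EF21 by $n$. ∎

## C Proof of Theorem 4

**Descent.** Let $\lambda=1+\frac1{2\kappa}$, $F_t=\mathbb E[f(x^t)-f^*]$ and $e^t=g^t-\nabla f(x^t)$. For a sequence $y=(y^t)_{t<T}$ of random vectors, define the norm

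$$\|y\|_\lambda^2=\sum_{t=0}^{T-1}\lambda^{t-T}\,\mathbb E\|y^t\|^2.$$

All second moments below are finite by induction on $t$. Smoothness with $\eta=1/(2L)$ gives the standard inequality (Li et al. 2021, Lemma 2)

$$f(x^{t+1})\le f(x^t)-\frac1{4L}\|\nabla f(x^t)\|^2-\frac1{8L}\|g^t\|^2+\frac1{4L}\|e^t\|^2.$$

Apply Assumption 3, use $1-\frac1{2\kappa}\le\lambda^{-1}$, and unroll. Since $\ln\lambda\ge1/(3\kappa)$, we have $\lambda^{-T}\Delta\le\epsilon/4$. Thus

$$F_T\le\frac\epsilon4+\frac\lambda{4L}\Big(\|e\|_\lambda^2-\frac12\|g\|_\lambda^2\Big).\tag{12}$$

**Decomposing the error.** Let $d^j$ be the output of block $j$ minus its target. The target is $\nabla f(x^j)-\nabla f(x^{j-h(j)})$ for $j\ge1$, and $\nabla f(x^0)$ for $j=0$. Put

$$B_0=\{0,\dots,T-1\},\qquad B_j=\{t<T:\ j\le t<j+h(j)\}\quad(j\ge1).$$

Unrolling Line 4 clears the binary digits of $t$ one at a time, so $e^t=\sum_{j:\,t\in B_j}d^j$.

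Group the indices into classes: $\{0\}$, and $\{1\le j<T:h(j)=h\}$ for each power of two $h<T$. Within a class the sets $B_j$ are disjoint. With $W_j=\sum_{t\in B_j}\lambda^{t-T}$, the triangle inequality gives

$$\|e\|_\lambda\le\sum_{\text{classes }P}\Big(\sum_{j\in P}W_j\,\mathbb E\|d^j\|^2\Big)^{1/2}.$$

Define $U_P=\sum_{j\in P}\sqrt{W_j}$ and $U=\sum_PU_P^{2/3}$. The minibatch sizes are

$$b_j=\max\Big\{1,\ \Big\lceil\frac{16\,\sigma^2U^2\sqrt{W_j}}{nL\epsilon\,U_P^{1/3}}\Big\rceil\Big\},\qquad j\in P.\tag{13}$$

**Error of one block.** After $s$ rounds of (3), $\mathbb E\|c_i-y_i\|^2\le e^{-\delta s}\,\mathbb E\|y_i\|^2$. We use Jensen's inequality for the average compression error, and independence for the average sampling error. For $j\ge1$ and $h=h(j)$, this gives

$$\sqrt{\mathbb E\|d^j\|^2}\le\frac{\sqrt2\sigma}{\sqrt{nb_j}}+e^{-\delta s_j/2}\Big(L\sqrt{\mathbb E\|x^j-x^{j-h}\|^2}+\frac{\sqrt2\sigma}{\sqrt{b_j}}\Big).$$

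The choice of $s_j$ ensures $e^{-\delta s_j/2}\le1/(8\sqrt\nu\,h^2\lambda^h)$. Treating $j=0$ in the same way, we obtain

$$\sqrt{\mathbb E\|d^j\|^2}\le\frac{2\sigma}{\sqrt{nb_j}}+\begin{cases}\sqrt{\mu\epsilon/8},&j=0,\\[4pt] \dfrac{L\sqrt{\mathbb E\|x^j-x^{j-h}\|^2}}{8h^2\lambda^h},&j\ge1.\end{cases}$$

These terms contribute to $\|e\|_\lambda$ as follows.

- **Sampling.** By (13), class $P$ contributes at most $\frac12\sqrt{L\epsilon}\,U_P^{2/3}/U$. The total is at most $\frac12\sqrt{L\epsilon}$.
- **Compression in block $0$.** Since $W_0\le2\kappa$, the contribution is at most $\frac12\sqrt{L\epsilon}$.
- **Compression in class $h$.** We have $L^2\|x^j-x^{j-h}\|^2\le\frac h4\sum_{t=j-h}^{j-1}\|g^t\|^2$, and $W_j\le h\lambda^{2h}\lambda^{t-T}$ for each such $t$. The ranges $[j-h,j)$ are disjoint within the class, so it contributes at most $\|g\|_\lambda/(16h)$. The total over $h$ is at most $\|g\|_\lambda/8$.

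Therefore $\|e\|_\lambda^2\le\|g\|_\lambda^2/32+2L\epsilon$. Since $\lambda\le3/2$, (12) gives $F_T\le\epsilon$.

**Communication complexity.** Class $h$ has at most $T/h$ indices, so

$$\sum_{t=1}^{T-1}s_t\le\sum_h\frac Th\Big(1+\frac{\ln(64\nu h^4)+h/\kappa}\delta\Big)=O\Big(\frac{T\log(2\nu)}\delta+\frac{T\log T}{\kappa\delta}\Big).$$

Substituting $T=O(\kappa\Lambda)$, using $\log\kappa\le\kappa$, and adding $s_0$ proves i).

**Computation complexity.** By (13), each client evaluates at most $2T+32\sigma^2U^3/(nL\epsilon)$ stochastic gradients.

In class $h$ we have $W_j\le\min\{h,2\kappa\}\,\lambda^{\min\{j+h,T\}-T}$. Its indices are $2h$ apart, and at most one has $j+h>T$. Since $\lambda^h-1\ge h/(2\kappa)$,

$$U_P\le\sqrt{\min\{h,2\kappa\}}\,\Big(1+\frac1{1-\lambda^{-h}}\Big)\le3\sqrt\kappa+\frac{2\kappa}{\sqrt h}.$$

Also $U_{\{0\}}\le\sqrt{2\kappa}$. Hence $U=O(\kappa^{2/3}+\kappa^{1/3}\log T)$, and $U^3=O(\kappa^2+\kappa\log^3\Lambda)$. This proves ii). ∎
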